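\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\setlist[enumerate]{label=(\roman*),topsep=1ex,itemsep=0ex}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\bs}{\boldsymbol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\tr}{\mathrm{t}}
\newcommand{\ct}{\mathrm{c}}
\newcommand{\KS}{\mathrm{KS}}
\newcommand{\RKS}{\mathrm{RKS}}
\newcommand{\lb}{\underline{\tau}}

\title{\bf An Elementary Proof that Design-based Inference for Quantiles of Individual Treatment Effects Is Sharp}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
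A randomized experiment is informative about the two marginal distributions of the potential outcomes but not about how they are paired, so quantiles of individual treatment effects can generally only be bounded. \citet{DL26} showed that inverting a Kolmogorov--Smirnov randomization test gives finite-sample valid confidence bounds that asymptotically reach the best bounds the marginals allow. We give a short, self-contained proof of this theorem. A counting argument shows that the test statistic is at least the population signal minus a weighted average of two variables, each following the null distribution of the test. Consistency thus reduces to one tail bound, which takes a few lines. Convergence of the sharp bounds follows from a subsequence argument on distribution functions. The proof needs no limit law for the statistic, no Glivenko--Cantelli theorem and no convergence theory for quantile functions. It also weakens the assumptions, and it gives a finite-sample form of sharpness for every population and all quantile levels at once.
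\end{abstract}

\section{Introduction}

Two treatments with the same average effect can help very different shares of a population. Quantiles of the individual treatment effects (ITEs) tell such treatments apart, but no unit reveals its own effect, and these quantiles are only partially identified. The best bounds available from the marginal distributions of the potential outcomes go back to \citet{Mak82} and \citet{Rus82}. They were developed by \citet{WD90}, brought to causal inference by \citet{FP10}, and reexamined by \citet{ZR24}. For independently sampled units, \citet{RP22} and \citet{Fav24} turned them into finite-sample confidence bounds with the Dvoretzky--Kiefer--Wolfowitz inequality.

A parallel literature holds the potential outcomes fixed and draws inferences from the random assignment alone. \citet{CDLM23} tested hypotheses on ITE quantiles by maximizing a Fisher randomization p-value over the null. \citet{CL24} strengthened the method by treating the two arms separately, and \citet{KSBL26} combined several rank statistics. \citet{DL26} then connected the two literatures. Their main result, consisting of their Theorems 3 and 4 and the consequence for confidence bounds stated after Theorem 4, is that this method is asymptotically sharp when used with the Kolmogorov--Smirnov (KS) statistic.

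Their proof, the only one we know, has four components. It solves the worst-case optimization that defines the p-value. It identifies the null distribution with that of the classical two-sample statistic and imports Smirnov's limit law. It imports a finite population Glivenko--Cantelli theorem with a rate \citep{Mot24}. It then passes to limiting marginals through five further lemmas, which include locally uniform convergence of quantile functions and a separate treatment of the two ends of the quantile range.

We prove the same result by a shorter route. A count at one threshold replaces the optimization. The same count shows that the sampling error is dominated by the null distribution of the test, so one elementary tail bound replaces both imported theorems. For the passage to the limit, we show that the sharp bounds can fail to converge only if the two limiting distribution functions have flat pieces whose heights differ by $1-\beta$, where $\beta$ is the quantile level. The assumption of Du and Li allows flat pieces only at heights $0$ and $1$. The most advanced tools we use are Markov's inequality and the Bolzano--Weierstrass theorem.

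Section \ref{sec:frame} fixes notation, and Section \ref{sec:review} recalls the tests and the sharp bounds. Section \ref{sec:main} states the results and identifies the ideas taken from earlier work. Section \ref{sec:con} concludes. Complete proofs are in the supplementary material that follows the references.

\section{Framework and notation}\label{sec:frame}

We keep the notation of \citet{DL26} where possible. Unit $i\in\{1,\ldots,n\}$ has fixed real potential outcomes $Y_i(1)$ and $Y_i(0)$, and its ITE is $\tau_i=Y_i(1)-Y_i(0)$. The experiment is completely randomized: the assignment $\bs Z\in\{0,1\}^n$ is uniform among vectors with $n_1\ge1$ ones and $n_0=n-n_1\ge1$ zeros. We observe $Y_i=Y_i(Z_i)$. Bold letters denote $n$-vectors and $\circ$ is the coordinatewise product. Put $r_z=n_z/n$ and $r=\min\{r_0,r_1\}$.

Let $F_{nz}(b)=n^{-1}|\{i:Y_i(z)\le b\}|$ for $z=0,1$. For a distribution function $F$ and $u\in[0,1]$, let $F^{-1}(u)=\inf\{x\in\R:F(x)\ge u\}\in[-\infty,\infty]$, so that
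\begin{equation}\label{eq:galois}
F^{-1}(u)\le x\iff u\le F(x)\qquad(x\in\R).
\end{equation}
Write $\tau_{\tr(k)}$, $\tau_{\ct(k)}$ and $\tau_{(k)}$ for the $k$th smallest ITE among treated, control and all units.

For a set $A$ of units, let $\mu^\tr(A)$ and $\mu^\ct(A)$ be the fractions of the treated group and of the control group that lie in $A$. We call
\[
D(A)=\mu^\ct(A)-\mu^\tr(A)
\]
the \emph{imbalance} of $A$. Because $|A|/n=r_1\mu^\tr(A)+r_0\mu^\ct(A)$,
\begin{equation}\label{eq:imb}
\mu^\ct(A)=|A|/n+r_1D(A),\qquad \mu^\tr(A)=|A|/n-r_0D(A).
\end{equation}

\section{Review of existing tests and bounds}\label{sec:review}

\subsection{Randomization tests with the Kolmogorov--Smirnov statistic}

For $\bs y\in\R^n$, the one-sided KS statistic and its rank-based (RKS) version are
\[
t_\KS(\bs Z,\bs y)=\max_{b\in\R}D(\{i:y_i\le b\}),\qquad
t_\RKS(\bs Z,\bs y)=\max_{1\le m\le n}D(\{i:\operatorname{rank}_i(\bs y)\le m\}).
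\]
Ties are broken by an ordering of the units chosen independently of $\bs Z$, on which we condition. The sets $\{i:y_i\le b\}$ and $\{i:y_i<b\}$ are initial segments of the ranking, and the empty and full sets have imbalance zero. Hence $t_\RKS(\bs Z,\bs y)$ bounds the imbalance of all such sets, and $0\le t_\KS\le t_\RKS$. Since $\bs Z$ is exchangeable, the null tail function
\[
G_n(x)=\Pr\{t_\RKS(\bs Z,\bs y)\ge x\}
\]
is the same for every fixed $\bs y$.

The hypothesis $\tau_{\tr(k)}\le c$ says that $\bs\tau$ belongs to the set $\mathcal H^\tr_{k,c}$ of vectors $\bs\delta\in\R^n$ with $\delta_i>c$ for at most $n_1-k$ treated units. The p-value of the KS test of \citet{DL26} is
\begin{equation}\label{eq:p}
\overline p^\tr_{k,c}=G_n(T_{k,c}),\qquad
T_{k,c}=\inf_{\bs\delta\in\mathcal H^\tr_{k,c}}t_\KS(\bs Z,\bs Y-\bs Z\circ\bs\delta).
\end{equation}
The p-value $p^\tr_{k,c}$ of their RKS test has $t_\RKS$ in place of $t_\KS$, so $p^\tr_{k,c}\le\overline p^\tr_{k,c}$. The set $\mathcal H^\tr_{k,c}$ grows with $c$ and shrinks with $k$. Both p-values are therefore nondecreasing in $c$ and nonincreasing in $k$.

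Fix $\alpha\in(0,1)$ and either test. Let $\mathcal I^\tr_k$ be the set of $c$ at which its p-value exceeds $\alpha$. This interval contains every number larger than any of its members. The intervals $\mathcal I^\ct_k$ for the control group come from the same construction in the \emph{reversed experiment}, which has assignments $1-Z_i$, treatment outcomes $-Y_i(0)$, control outcomes $-Y_i(1)$, and hence the same ITEs. Following \citet{CL24}, sort all $n$ intervals as $\mathcal I_1\supseteq\cdots\supseteq\mathcal I_n$. The lower bounds for the $\beta$ quantile of the ITEs among treated, control and all units are
\[
L^\tr_{n,\beta}=\inf\mathcal I^\tr_{\lceil n_1\beta\rceil},\qquad
L^\ct_{n,\beta}=\inf\mathcal I^\ct_{\lceil n_0\beta\rceil},\qquad
L_{n,\beta}=\inf\mathcal I_{\lceil n\beta\rceil}.
\]

\subsection{Sharp bounds given the marginal distributions}

For distribution functions $F_1,F_0$ and $\beta\in(0,1)$, define
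\begin{equation}\label{eq:lb}
\lb_\beta(F_1,F_0)=\sup_{u\in[0,\beta]}\{F_1^{-1}(u)-F_0^{-1}(u+1-\beta)\},
\qquad \lb_{n,\beta}=\lb_\beta(F_{n1},F_{n0}).
\end{equation}
The supremum is finite: the term at $u=\beta/2$ is finite, and no term exceeds $F_1^{-1}(\beta)-F_0^{-1}(1-\beta)$.

The following known facts say that the intervals are valid and that $\lb_{n,\beta}$ is the right benchmark for them; see \citet{CL24} and \citet[Corollary 2 and Theorem 2]{DL26}. Our arguments do not use these facts, but we include their short proofs for completeness.

\begin{proposition}\label{prop:known}
\begin{enumerate}
\item With probability at least $1-\alpha$, $\tau_{\tr(k)}\in\mathcal I^\tr_k$ for all $k$, and likewise for the control group. With probability at least $1-2\alpha$, $\tau_{(k)}\in\mathcal I_k$ for all $k$.
\item For $\beta\in(0,1)$, we have $\tau_{(\lceil n\beta\rceil)}\ge\lb_{n,\beta}$, with equality for some pairing of the $n$ treatment outcomes with the $n$ control outcomes.
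\end{enumerate}
\end{proposition}

Du and Li measure the signal against the hypothesis $\tau_{\tr(\lceil n_1\beta\rceil)}\le c$ by
\begin{align}
\xi_{n,\beta}(c)&=\max_{b\in\R}\big[F_{n0}(b)-\min\{1,\,1-\beta+F_{n1}(b+c)\}\big]\notag\\
&=\max\Big\{0,\ \max_{b\in\R}\big[F_{n0}(b)-F_{n1}(b+c)-(1-\beta)\big]\Big\}\in[0,\beta].\label{eq:xi}
\end{align}
The two forms agree because $\max_b\{F_{n0}(b)-1\}=0$.

\section{Consistency and sharpness of the design-based KS test}\label{sec:main}

Limits are taken along a sequence of finite populations with $n\to\infty$. Almost sure statements hold for any joint distribution of the assignments across different $n$.

\subsection{Consistency from a finite-sample inequality}

\begin{theorem}\label{thm:cons}
Let $\beta\in(0,1)$.
\begin{enumerate}
\item For every finite population and every $c\in\R$,
\[
\E\,\overline p^\tr_{\lceil n_1\beta\rceil,c}\ \le\ 3\,G_n\big(\xi_{n,\beta}(c)/2\big)\ \le\ 3n\exp\{-nr^2\xi_{n,\beta}(c)^2/32\}.
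\]
\item If the constants $c_n$ satisfy $nr^2\xi_{n,\beta}(c_n)^2/\log n\to\infty$, then $\overline p^\tr_{\lceil n_1\beta\rceil,c_n}\to0$ and $p^\tr_{\lceil n_1\beta\rceil,c_n}\to0$ almost surely.
\end{enumerate}
\end{theorem}

Part (ii) contains Theorem 3 of \citet{DL26}. That theorem assumes that $n_1/n$ has a limit in $(0,1)$ and that $n^\kappa\xi_{n,\beta}(c_n)\to\infty$ for some $\kappa\in(0,1/2)$. In that case $r$ stays away from zero and $n\xi_{n,\beta}(c_n)^2\ge n^{1-2\kappa}$ for large $n$.

The theorem comes from the deterministic inequality
\begin{equation}\label{eq:key}
T_{\lceil n_1\beta\rceil,c}\ \ge\ \xi_{n,\beta}(c)-r_1U_0-r_0U_1,
\qquad\text{where } U_z=t_\RKS(\bs Z,-\bs Y(z)).
\end{equation}
The vectors $\bs Y(0)$ and $\bs Y(1)$ are fixed, so $U_0$ and $U_1$ both have tail function $G_n$. The function that turns the statistic into a p-value thus also controls the noise in the statistic, and it is the only thing left to estimate.

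\begin{remark}
\citet[Section 6.2]{DL26} use the identities \eqref{eq:imb} to bound sampling error by RKS statistics, in the direction needed for coverage. We use them in the opposite direction to obtain power. Bounding a statistic below by signal minus noise, and then bounding its randomization distribution, is a familiar strategy for randomization tests \citep{Dob22,KBW22}. Our estimate of $G_n$ is a union bound over a weak form of the inequality of \citet{Hoe63} for sampling without replacement, proved by the expansion of \citet{Chv79}.
\end{remark}

\subsection{Consistency under limiting distributions}

\begin{assumption}\label{asmp}
For $z=0,1$, there is a distribution function $F_{\infty,z}$ such that
\begin{enumerate}
\item $F_{nz}(b)\to F_{\infty,z}(b)$ at every continuity point $b$ of $F_{\infty,z}$;
\item on the interval $\big(F_{\infty,z}^{-1}(0+),F_{\infty,z}^{-1}(1)\big)$, the function $F_{\infty,z}$ is strictly increasing.
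\end{enumerate}
\end{assumption}

Assumption 1 of \citet{DL26} has the same condition (ii). In place of (i), it makes the stronger requirement that $n^\kappa\sup_b|F_{nz}(b)-F_{\infty,z}(b)|\to0$ for some $\kappa\in(0,1/2)$. The next theorem therefore contains their Theorem 4.

\begin{theorem}\label{thm:limit}
Let $\beta\in(0,1)$ and $\lb_{\infty,\beta}=\lb_\beta(F_{\infty,1},F_{\infty,0})$.
\begin{enumerate}
\item Under Assumption \ref{asmp}, $\lb_{n,\beta}\to\lb_{\infty,\beta}$.
\item Suppose that Assumption \ref{asmp}(i) holds and that $c_n\le\lb_{\infty,\beta}-\eta$ for a fixed $\eta>0$. Then $\liminf_n\xi_{n,\beta}(c_n)>0$, so $n^\kappa\xi_{n,\beta}(c_n)\to\infty$ for every $\kappa>0$. If also $n_1/n$ has a limit in $(0,1)$, then $\overline p^\tr_{\lceil n_1\beta\rceil,c_n}\to0$ and $p^\tr_{\lceil n_1\beta\rceil,c_n}\to0$ almost surely.
\end{enumerate}
\end{theorem}

The proof starts from the fact that $c<\lb_\beta(F_1,F_0)$ exactly when some threshold $b$ satisfies $F_0(b)-F_1(b+c)>1-\beta$. This is the known duality between the two forms of the Makarov bound; see \citet{WD90} and \citet[Theorem 2(i)]{DL26}. We then follow individual thresholds through the limit. A suitable threshold for the limiting marginals works for all large $n$, which gives (ii) and half of (i). For the other half, we examine a limit point of thresholds for the finite populations.

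\begin{remark}
Part (ii) does not need Assumption \ref{asmp}(ii), so it covers discrete outcomes. The condition cannot be dropped from part (i). Let every $Y_i(0)$ be $0$, let $\lceil n/2\rceil-1$ of the $Y_i(1)$ be $0$, and let the others be $1$. Then $\lb_{n,1/2}=1$ for all $n$, whereas $\lb_{\infty,1/2}=0$.
\end{remark}

\subsection{Sharpness of the prediction and confidence bounds}

\begin{corollary}\label{cor:sharp}
For either test, let $M_{n,\beta}=\min\{L^\tr_{n,\beta},L^\ct_{n,\beta},L_{n,\beta}\}$.
\begin{enumerate}
\item If Assumption \ref{asmp}(i) holds and $n_1/n$ has a limit in $(0,1)$, then for each $\beta\in(0,1)$, $\liminf_n M_{n,\beta}\ge\lb_{\infty,\beta}$ almost surely.
\item Let $0<\gamma\le\alpha$ and $\varepsilon=\{32\log(n/\gamma)/(nr^2)\}^{1/2}$. For every finite population,
\[
\Pr\big\{M_{n,\beta}\ge\lb_{n,\beta-\varepsilon}\text{ for all }\beta\in(\varepsilon,1)\big\}\ge1-4\gamma.
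\]
\end{enumerate}
\end{corollary}

Part (i) is the asymptotic sharpness established by \citet[Section 5.3]{DL26}. Part (ii) is an additional consequence of \eqref{eq:key}, whose noise terms depend on neither $\beta$ nor $c$. It says that the whole band is sharp up to a shift of $\varepsilon$ in the quantile level, with no condition on the potential outcomes.

\section{Conclusion}\label{sec:con}

The sharpness of the design-based KS test follows from a count, a tail bound and a subsequence argument. We have not optimized the constants or the logarithmic factor. They enter only the analysis of power, since the test itself uses the exact function $G_n$. The further results of \citet{DL26} on closed-form bounds, exact local power and covariate adjustment are not needed for the sharpness theorem, and we have not revisited them.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{A\arabic{section}}
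\renewcommand{\thelemma}{A\arabic{lemma}}
\renewcommand{\theequation}{A\arabic{equation}}

\begin{center}
\bf\LARGE Supplementary Material
\end{center}

Appendices \ref{app:cons} and \ref{app:limit} prove the two theorems. Appendix \ref{app:sharp} translates them into statements about the intervals, and Appendix \ref{app:known} proves the background facts of Section \ref{sec:review}.

\section{Proof of Theorem \ref{thm:cons}}\label{app:cons}

The proof rests on two lemmas, one deterministic and one probabilistic.

\begin{lemma}\label{lem:count}
Inequality \eqref{eq:key} holds for every assignment, every $\beta\in(0,1)$ and every $c\in\R$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem:count}]
All three statistics in \eqref{eq:key} are nonnegative, so we may assume $\xi_{n,\beta}(c)>0$. Let $b$ attain the inner maximum in \eqref{eq:xi}, take any $\bs\delta\in\mathcal H^\tr_{\lceil n_1\beta\rceil,c}$, and set
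\[
A_0=\{i:Y_i(0)>b\},\qquad A_1=\{i:Y_i(1)>b+c\},\qquad B=\{i:Y_i-Z_i\delta_i\le b\}.
\]
A control unit is in $B$ exactly when it is outside $A_0$. A treated unit in $B$ is outside $A_1$ or has $\delta_i>c$, and at most a fraction $1-\beta$ of the treated units have $\delta_i>c$. Therefore, using \eqref{eq:imb} in the second line,
\begin{align*}
t_\KS(\bs Z,\bs Y-\bs Z\circ\bs\delta)\ \ge\ D(B)
&\ge\{1-\mu^\ct(A_0)\}-\{1-\mu^\tr(A_1)\}-(1-\beta)\\
&=\{F_{n0}(b)-r_1D(A_0)\}-\{F_{n1}(b+c)+r_0D(A_1)\}-(1-\beta)\\
&=\xi_{n,\beta}(c)-r_1D(A_0)-r_0D(A_1).
\end{align*}
The set $A_z$ is an initial segment of the ranking of $-\bs Y(z)$, so $D(A_z)\le U_z$. Taking the infimum over $\bs\delta$ gives \eqref{eq:key}.
\end{proof}

\begin{lemma}\label{lem:tail}
$G_n(x)\le n\exp(-nr^2x^2/8)$ for $0\le x\le1$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem:tail}]
Fix a set $A$ of $m$ units and let $X$ be the number of controls in it. By \eqref{eq:imb}, $X-mr_0=nr_0r_1D(A)$. Any $j$ given units are all controls with probability $\prod_{l=0}^{j-1}(n_0-l)/(n-l)\le r_0^j$. For $0\le\lambda\le1$, expanding the product below and using $e^\lambda-1\le\lambda+\lambda^2$ gives
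\[
\E e^{\lambda X}=\E\prod_{i\in A}\{1+(e^\lambda-1)(1-Z_i)\}
\le\{1+(e^\lambda-1)r_0\}^m\le\exp(mr_0\lambda+nr_0\lambda^2).
\]
Markov's inequality with $\lambda=r_1x/2$ now yields
\[
\Pr\{D(A)\ge x\}\le\exp(nr_0\lambda^2-nr_0r_1\lambda x)=\exp(-nr_0r_1^2x^2/4)\le\exp(-nr^2x^2/8),
\]
because $r_0r_1\ge r/2$ and $r_1\ge r$. For fixed $\bs y$, the statistic $t_\RKS(\bs Z,\bs y)$ is the maximum of $D(A)$ over $n$ fixed sets, so a union bound finishes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:cons}]
Let $x=\xi_{n,\beta}(c)/2$. If $U_0<x$ and $U_1<x$, Lemma \ref{lem:count} gives $T_{\lceil n_1\beta\rceil,c}\ge x$, so the p-value in \eqref{eq:p} is at most $G_n(x)$. The complementary event has probability at most $2G_n(x)$, and on it the p-value is at most $1$. The expected p-value is thus at most $3G_n(x)$, and Lemma \ref{lem:tail} completes (i).

Under the condition in (ii), the bound in (i) is at most $3n^{-2}$ for large $n$. Hence $\sum_n\overline p^\tr_{\lceil n_1\beta\rceil,c_n}$ has finite expectation and is almost surely finite. Its terms then tend to zero, and so do the smaller numbers $p^\tr_{\lceil n_1\beta\rceil,c_n}$.
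\end{proof}

\section{Proof of Theorem \ref{thm:limit}}\label{app:limit}

One lemma removes the quantile functions from \eqref{eq:lb}.

\begin{lemma}\label{lem:dual}
For any distribution functions $F_1,F_0$, any $\beta\in(0,1)$ and any $c\in\R$,
\[
c<\lb_\beta(F_1,F_0)\iff F_0(b)-F_1(b+c)>1-\beta\ \text{ for some }b\in\R.
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem:dual}]
The left side holds exactly when $F_0^{-1}(u+1-\beta)\le b<F_1^{-1}(u)-c$ for some $u\in[0,\beta]$ and $b\in\R$. By \eqref{eq:galois}, these two inequalities read
\[
F_1(b+c)<u\le F_0(b)-(1-\beta).
\]
Any such $u$ automatically lies in $[0,\beta]$, so one exists exactly when $F_0(b)-F_1(b+c)>1-\beta$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:limit}]
We begin with (ii). Put $c=\lb_{\infty,\beta}-\eta$. Lemma \ref{lem:dual} gives $b$ with $F_{\infty,0}(b)-F_{\infty,1}(b+c)>1-\beta$. By right-continuity this survives a small increase of $b$, so we may take $F_{\infty,0}$ continuous at $b$ and $F_{\infty,1}$ continuous at $b+c$. Then
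\begin{equation}\label{eq:onepoint}
\lim_{n\to\infty}\{F_{n0}(b)-F_{n1}(b+c)-(1-\beta)\}>0.
\end{equation}
Since $c_n\le c$, the expression in braces is at most $\xi_{n,\beta}(c_n)$. Thus $\liminf_n\xi_{n,\beta}(c_n)>0$, and Theorem \ref{thm:cons}(ii) gives the convergence of the p-values.

We turn to (i), and fix $\eta>0$. By \eqref{eq:onepoint} and Lemma \ref{lem:dual}, $\lb_{n,\beta}>\lb_{\infty,\beta}-\eta$ for large $n$. It remains to rule out that $\lb_{n,\beta}>d$ for infinitely many $n$, where $d=\lb_{\infty,\beta}+2\eta$. For those $n$, Lemma \ref{lem:dual} would give $b_n$ with
\begin{equation}\label{eq:bn}
F_{n0}(b_n)-F_{n1}(b_n+d)>1-\beta.
\end{equation}
In particular, $F_{n0}(b_n)>1-\beta$ and $F_{n1}(b_n+d)<\beta$. By Assumption \ref{asmp}(i), the first inequality keeps $b_n$ bounded below and the second keeps it bounded above. Pass to a subsequence with $b_n\to a$. Take any continuity points
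\[
x\in(a,\,a+\eta)\ \text{ of }F_{\infty,0},\qquad y\in(a+d-\eta,\,a+d)\ \text{ of }F_{\infty,1}.
\]
Eventually $x>b_n$ and $y<b_n+d$, so \eqref{eq:bn} gives $F_{\infty,0}(x)-F_{\infty,1}(y)\ge1-\beta$. Since $y-x>\lb_{\infty,\beta}$, Lemma \ref{lem:dual} gives the reverse inequality. Hence
\[
F_{\infty,0}(x)-F_{\infty,1}(y)=1-\beta\qquad\text{for all such $x$ and $y$}.
\]
As $x$ and $y$ vary separately over dense subsets of their intervals, each of the two monotone functions is constant on its interval. Under Assumption \ref{asmp}(ii), $F_{\infty,z}$ can be constant on an open interval only at height $0$ or $1$. So $1-\beta$ is an integer, contradicting $0<\beta<1$.
\end{proof}

\section{Proof of Corollary \ref{cor:sharp}}\label{app:sharp}

\begin{proof}[\bf Proof of Corollary \ref{cor:sharp}]
We first reduce the three bounds to the one for the treated group. Within each group, the lower endpoints of the intervals are nondecreasing in $k$. So at most $(\lceil n_1\beta\rceil-1)+(\lceil n_0\beta\rceil-1)<n\beta$ of the $n$ endpoints lie below $\min\{L^\tr_{n,\beta},L^\ct_{n,\beta}\}$, and $L_{n,\beta}$ is at least this minimum. In the reversed experiment, $F_{n0}(b)-F_{n1}(b+c)$ is replaced by $F_{n0}(a-)-F_{n1}((a+c)-)$ with $a=-b-c$. These two step functions of $b$ take the same set of values, so the reversed experiment has the same signal $\xi_{n,\beta}(c)$. It also has the same $r$. The arguments below therefore apply to $L^\ct_{n,\beta}$ as well as to $L^\tr_{n,\beta}$.

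For (i), fix $c<\lb_{\infty,\beta}$. Theorem \ref{thm:limit}(ii) gives $\liminf_n\xi_{n,\beta}(c)>0$. By Theorem \ref{thm:cons}(ii), almost surely the p-value at $c$ is at most $\alpha$ for all large $n$, and then $L^\tr_{n,\beta}\ge c$. Now let $c$ increase to $\lb_{\infty,\beta}$ along a sequence.

For (ii), we may assume $\varepsilon<1$. Lemma \ref{lem:tail} gives $G_n(\varepsilon/2)\le\gamma$, so $\max\{U_0,U_1\}<\varepsilon/2$ with probability at least $1-2\gamma$. On this event, take any $\beta\in(\varepsilon,1)$ and $c<\lb_{n,\beta-\varepsilon}$. Lemma \ref{lem:dual} gives $\xi_{n,\beta}(c)>\varepsilon$, and Lemma \ref{lem:count} gives $\overline p^\tr_{\lceil n_1\beta\rceil,c}\le G_n(\varepsilon/2)\le\alpha$. Thus $L^\tr_{n,\beta}\ge\lb_{n,\beta-\varepsilon}$. The reversed experiment adds at most $2\gamma$ to the failure probability.
\end{proof}

\section{Proof of Proposition \ref{prop:known}}\label{app:known}

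\begin{proof}[\bf Proof of Proposition \ref{prop:known}]
For (i), the variable $W=t_\RKS(\bs Z,\bs Y(0))$ has tail function $G_n$, so $G_n(W)>\alpha$ with probability at least $1-\alpha$. When $c=\tau_{\tr(k)}$, the vector $\bs\tau$ lies in $\mathcal H^\tr_{k,c}$ and $\bs Y-\bs Z\circ\bs\tau=\bs Y(0)$, so $\overline p^\tr_{k,c}\ge p^\tr_{k,c}\ge G_n(W)$. This proves simultaneous coverage for the treated group, and the reversed experiment handles the control group. When both groups are covered, the $n$ ITEs are matched one to one with the $n$ intervals, each ITE lying in its interval. The $n-k+1$ ITEs matched with $\mathcal I_k,\ldots,\mathcal I_n$ all lie in $\mathcal I_k$, and one of them is at most $\tau_{(k)}$. Hence $\tau_{(k)}\in\mathcal I_k$.

For (ii), let $k=\lceil n\beta\rceil$ and $c<\lb_{n,\beta}$, and take $b$ from Lemma \ref{lem:dual}. A unit with $\tau_i\le c$ has $Y_i(0)>b$ or $Y_i(1)\le b+c$. The fraction of such units is at most $1-F_{n0}(b)+F_{n1}(b+c)<\beta$, so $\tau_{(k)}>c$. This proves the inequality. For equality, pair the $j$th smallest treatment outcome with the $(n-k+j)$th smallest control outcome for $1\le j\le k$, and pair the rest arbitrarily. The $j$th difference is the term of \eqref{eq:lb} at $u=\beta-(k-j)/n$. Thus at least $k$ ITEs are at most $\lb_{n,\beta}$.
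\end{proof}

\end{document}
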